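# Sharp guarantees for rank-one convexification in arbitrary rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atamtürk and Gómez showed that one conic inequality describes the closed convex hull of a rank-one quadratic with indicator variables. They proposed to relax a general quadratic by decomposing it into rank-one terms. We extend their theorem to a guarantee for every convex quadratic. For a matrix of rank $r$, the rank-one relaxation is within a factor $r$ of the convex envelope at every point. This factor is best possible for every $r$, and a decomposition achieving it can be found in polynomial time. For a diagonal plus rank-$r$ matrix of order $p$, as in ridge regression, the factor is $O(r+\log^2p)$. Here a dependence on $p$ is unavoidable: for every fixed $r\ge1$, the worst-case factor is $\Theta((\log p/\log\log p)^2)$. For ridge regression with arbitrary feature costs, the worst-case integrality gap lies between $r$ and $r+4$. None of the bounds depends on conditioning or diagonal dominance.

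## 1. Introduction

Let $X\in\mathbb R^{n\times p}$ be a model matrix of rank $r\ge1$, let $y\in\mathbb R^n$, let $D=\operatorname{diag}(d)$ with $d\ge0$, and let $c\in\mathbb R^p_+$ be a vector of feature costs. We study relaxations of

$$
\nu=\min_{\beta\in\mathbb R^p,\ z\in\{0,1\}^p}\ \|y-X\beta\|^2+\beta^\top D\beta+c^\top z\quad\text{s.t.}\quad\beta_i(1-z_i)=0\ \ \forall i. \tag{1}
$$

With equal costs, (1) is the Lagrangean form of best subset selection when $D=0$, and of sparse ridge regression when $D=\lambda I$. Put $Q=X^\top X+D$ and

$$
\mathcal X_Q=\{(z,\beta,t)\in\{0,1\}^p\times\mathbb R^p\times\mathbb R:\ \beta^\top Q\beta\le t,\ \beta_i(1-z_i)=0\ \forall i\}.
$$

The strongest convex relaxation of the quadratic term is its envelope

$$
h_Q(z,\beta)=\inf\{t:(z,\beta,t)\in\operatorname{cl\,conv}\mathcal X_Q\},\qquad z\in[0,1]^p.
$$

### Ideal formulations

For diagonal $Q$, the envelope is given by the perspective reformulation [7, 9]. The main theorem of Atamtürk and Gómez [2, Theorem 1] gives it for $Q=vv^\top$:

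$$
h_{vv^\top}(z,\beta)=\frac{(v^\top\beta)^2}{w(v)},\qquad w(v):=\min\Big\{1,\sum_{i:\,v_i\ne0}z_i\Big\}. \tag{2}
$$

This result has been extended to other convex functions of one linear form, to constraints on $z$, and to sign restrictions [3, 13, 15].

Beyond rank one, exact descriptions are large. Han and Gómez [10] give extended formulations whose size is polynomial in $p$ but exponential in the rank. Choi et al. [4] obtain polynomial-size formulations for fixed rank from decision diagrams. A ridge term makes the rank equal to $p$, so these size bounds then become exponential. Wei et al. [14] describe the hull for general $Q$ by a semidefinite constraint and a polytope with exponentially many vertices.

### The rank-one relaxation

The method of [2] applies (2) to each term of a decomposition of $Q$. The best decomposition gives

$$
\phi_Q(z,\beta)=\sup\Big\{\sum_j\frac{(v_j^\top\beta)^2}{w(v_j)}:\ \sum_jv_jv_j^\top\preceq Q\Big\}, \tag{3}
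$$

where the sums are finite. This is the function $\phi_{\mathcal P}$ of [2] with all supports allowed, as one sees by splitting each semidefinite matrix there into rank-one terms. It is convex, and $\beta^\top Q\beta\le\phi_Q\le h_Q$.

In this language, (2) says that $\phi_Q=h_Q$ in rank one. It gives no information in higher rank, which is where the method is used. Wei et al. [14, §1] point out that the strength of decomposition-based relaxations could be assessed only by computation. The closest guarantees we know concern the perspective relaxation. They bound its duality gap, or the support of its solutions, by an additive term depending on the rank [1, 16]. They give no multiplicative bound. Indeed, no diagonal can be extracted from $Q=ee^\top$ when $p\ge2$, so even the optimal perspective relaxation [5] is off by an unbounded factor as $z\to0$.

### Our contributions

We bound the ratio $h_Q/\phi_Q$ for every $Q$.

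1. **Without a ridge term** (Theorem 1), we give an explicit function $\psi$ with
$$\psi/r\le\phi_Q\le h_Q\le\psi .$$
For $r=1$ this is exactly (2). Every positive semidefinite matrix has the form $X^\top X$, so $h_Q\le\operatorname{rank}(Q)\,\phi_Q$ always holds. The factor cannot be lowered for any rank (Proposition 1).

2. **With a ridge term** (Theorem 2), for every $R\ge2$,
$$h_Q\le\big(4R(r+2)+32\lceil\log_Rp\rceil^2\big)\,\phi_Q .$$
Thus the factor is $O(n+\log^2p)$, although $Q$ may have rank $p\gg n$.

3. **The second bound has the right order** for $r\ge\log^2p$ and for $r\le(\log p)^{2-\varepsilon}$ (Corollary 2). In particular, the relaxation is ideal for diagonal matrices and for rank-one matrices, but its worst-case ratio on their sums is $\Theta((\log p/\log\log p)^2)$.

4. **For problem (1)** the logarithm disappears: the relaxation has value at least $\nu/(r+4)$ (Theorem 3). No factor below $r$ is possible.

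These results concern decompositions with unrestricted supports. Side constraints, such as a cardinality bound, may be added to both relaxations being compared, but are not included in the hull.

### Outline

In §2 we prove the pointwise guarantees. In §3 we treat problem (1). In §4 we construct the worst-case instances, and §5 concludes.

### Notation

Let $P=\{1,\dots,p\}$, let $e$ be the vector of ones, and let $e_i$ be a unit vector. Write $z(S)=\sum_{i\in S}z_i$. Norms are Euclidean. We set $0/0=0$ and $s/0=\infty$ for $s>0$, so that

$$
2u^\top v\le\|u\|^2/\omega+\omega\|v\|^2\qquad\text{for all }\omega\ge0. \tag{4}
$$

Let $M$ be the matrix obtained by stacking $X$ on $D^{1/2}$, so that $Q=M^\top M$.

## 2. Convexification

We first list the linear inequalities that define $h_Q$ (§2.1). We then treat $D=0$ (§2.2) and general $D$ (§2.3).

### 2.1. Valid inequalities

For $b\in\mathbb R^p$ and $S\subseteq P$, let

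$$
g_b(S)=\sup\{2b^\top\beta-\beta^\top Q\beta:\ \operatorname{supp}\beta\subseteq S\}.
$$

This set function is nonnegative and nondecreasing. Call $(b,c,\gamma)$ *admissible* if $c>0$, $\gamma>0$, and

$$
g_b(S)\le\gamma+c(S)\qquad\text{for all }S\subseteq P.
$$

In that case $g_b(P)$ is finite, so $b\in\operatorname{range}Q$. The next lemma is a standard separation argument; see [14] for related descriptions.

**Lemma 1.** *Let $z\in[0,1]^p$. If $2b^\top\beta\le t+\gamma+c^\top z$ for every admissible $(b,c,\gamma)$, then $h_Q(z,\beta)\le t$.*

*Proof.* We check that the point satisfies every inequality $2b^\top\beta\le\kappa t+\gamma+c^\top z$ that is valid for $\mathcal X_Q$. Validity forces $\kappa\ge0$. If $\kappa=0$, then $b=0$ and the inequality holds on the whole cube.

So let $\kappa=1$. Put $J=\{i:c_i<0\}$, and let $c^+$ be the positive part of $c$. For all $S$,

$$
0\le g_b(S)\le g_b(S\cup J)\le\gamma+c(J)+c^+(S).
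$$

Hence $(b,\ c^++\varepsilon e,\ \gamma+c(J)+\varepsilon)$ is admissible for every $\varepsilon>0$. Apply the hypothesis, let $\varepsilon\to0$, and use $c(J)+(c^+)^\top z\le c^\top z$. ∎

### 2.2. Rank-$r$ case

Let $Q=X^\top X$ and fix $z\in[0,1]^p$. For $F\subseteq P$, let $V(F)$ be the span of the columns of $X$ indexed by $F$, and let $\operatorname{rk}F=\dim V(F)$.

Let $F_0$ index the zero columns. While $F_{j-1}\ne P$, define

$$
\rho_j=\max_{F\supsetneq F_{j-1}}\ \frac{z(F\setminus F_{j-1})}{\operatorname{rk}F-\operatorname{rk}F_{j-1}}, \tag{5}
$$

and let $F_j$ be an inclusion-wise maximal maximizer. Each $F_j$ contains every index whose column lies in $V(F_j)$, so the denominators are positive. The process ends with $F_m=P$. Moreover $\rho_{j+1}\le\rho_j$, since otherwise $F_{j+1}$ would have a larger ratio than $F_j$ in (5).

This chain is the classical weighted principal partition of the column matroid. For rational data it can be computed in polynomial time by submodular function minimization [8].

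Let $\Pi_j$ be the orthogonal projection onto $V(F_j)\cap V(F_{j-1})^\perp$, and set

$$
\psi(z,\beta)=\sum_{j=1}^m\frac{\|\Pi_jX\beta\|^2}{\omega_j},\qquad\omega_j=\min\{1,\rho_j\}.
$$

**Theorem 1.** *If $Q=X^\top X$ has rank $r$, then for all $z\in[0,1]^p$ and $\beta\in\mathbb R^p$,*

$$
\tfrac1r\,\psi(z,\beta)\le\phi_Q(z,\beta)\le h_Q(z,\beta)\le\psi(z,\beta).
$$

*The first inequality is certified by a decomposition into $r$ rank-one terms that does not depend on $\beta$.*

*Proof.* Choose an orthonormal basis of the range of each $\Pi_j$. For each of the $r$ basis vectors $q$, put $v=X^\top q$. The matrices $vv^\top$ sum to $Q$. If $q$ lies in the range of $\Pi_j$, then $v$ vanishes on $F_{j-1}$. Taking $F=P$ in (5) gives $z(P\setminus F_{j-1})\le r\rho_j$, so $w(v)\le r\omega_j$. This proves the first inequality. The second is the validity of (3).

For the third, let $(b,c,\gamma)$ be admissible and write $b=X^\top u$. On $G_j=F_j\setminus F_{j-1}$, consider the matroid with rank function

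$$
f_j(S)=\operatorname{rk}(S\cup F_{j-1})-\operatorname{rk}F_{j-1}.
$$

By Edmonds' theorem [6], the convex hull of the incidence vectors of its bases is

$$
\{x\ge0:\ x(S)\le f_j(S)\ \ \forall S\subseteq G_j,\ \ x(G_j)=f_j(G_j)\}.
$$

If $\rho_j>0$, then (5) shows that this polytope contains the restriction of $z/\rho_j$ to $G_j$. Hence some base $B_j$ satisfies

$$
\rho_j\,c(B_j)\le\sum_{i\in G_j}c_iz_i .
$$

If $\rho_j=0$, any base does.

The columns in $B_1\cup\dots\cup B_j$ span $V(F_j)$. Therefore

$$
\sum_{l\le j}\|\Pi_lu\|^2=g_b(B_1\cup\dots\cup B_j)\le\gamma+\sum_{l\le j}c(B_l).
$$

Multiply by $\omega_j-\omega_{j+1}\ge0$, where $\omega_{m+1}=0$, and sum over $j$:

$$
\sum_j\omega_j\|\Pi_ju\|^2\le\gamma\omega_1+\sum_j\omega_jc(B_j)\le\gamma+c^\top z .
$$

Now (4) gives

$$
2b^\top\beta=\sum_j2(\Pi_jX\beta)^\top\Pi_ju\le\psi(z,\beta)+\gamma+c^\top z,
$$

and Lemma 1 completes the proof. ∎

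**Example 1.** Suppose that any $r$ columns of $X$ are independent and that $z_i\le z(P)/r$ for all $i$. Then $F_1=P$ and

$$
\psi(z,\beta)=\frac{\|X\beta\|^2}{\min\{1,z(P)/r\}}.
$$

For $r=1$ the condition on $z$ always holds, and Theorem 1 reduces to (2).

Theorem 1 also limits what can be gained from ideal formulations of larger pieces, such as those of [10].

**Corollary 1.** *If $Q=\sum_jQ_j$ with $Q_j\succeq0$ and $\operatorname{rank}Q_j\le s$, then $\sum_jh_{Q_j}\le s\,\phi_Q$.*

*Proof.* Theorem 1 gives $h_{Q_j}\le s\,\phi_{Q_j}$. Concatenating decompositions gives $\sum_j\phi_{Q_j}\le\phi_Q$. ∎

### 2.3. General case

Now let $Q=X^\top X+D$ with $\operatorname{rank}X=r$. When $D\succ0$, Theorem 1 gives only the factor $p$. We use two tools to reduce it.

The first handles costs below a given threshold. Its proof combines the reverse Huber penalty [11] with the vertex argument behind the Shapley–Folkman lemma, which was applied to sparse regression in [1].

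**Lemma 2.** *Let $b\in\operatorname{range}Q$, $I\subseteq P$ and $\theta>0$, and let $0\le\hat c_i\le\theta$ for $i\in I$. There is a vector $\beta^*$ such that*

1. *$|(b-Q\beta^*)_i|\le\sqrt{\hat c_id_i}$ for all $i\in I$;*
2. *$\|M\beta^*\|^2\le b^\top\beta^*$;*
3. *$\|M\beta^*\|^2\le\max_{S\subseteq I}\{g_b(S)-\hat c(S)\}+r\theta$.*

*Proof.* Put $\mu_i=\sqrt{\hat c_id_i}$. Among vectors supported on $I$, let $\beta^*$ maximize

$$
2b^\top\beta-\beta^\top Q\beta-2\sum_{i\in I}\mu_i|\beta_i| .
$$

The maximum is attained, because on each orthant this is a concave quadratic program that is bounded above. The optimality conditions give the first claim, together with

$$
b^\top\beta^*-\|M\beta^*\|^2=\sum_{i\in I}\mu_i|\beta_i^*| .
$$

This proves the second claim and shows that the optimal value is $\|M\beta^*\|^2$.

Let $\tau_i=\sqrt{\hat c_i/d_i}$ if $d_i>0$, and $\tau_i=\infty$ otherwise. Define the continuous function

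$$
H_i(s)=\begin{cases}2\mu_i|s|,&|s|<\tau_i,\\ d_is^2+\hat c_i,&|s|\ge\tau_i.\end{cases}
$$

It satisfies $d_is^2\le H_i(s)\le d_is^2+2\mu_i|s|$. Hence, on vectors supported on $I$, the function

$$
\Phi(\beta)=2b^\top\beta-\|X\beta\|^2-\sum_{i\in I}H_i(\beta_i)
$$

is at most $g_b(P)$, and $\Phi(\beta^*)\ge\|M\beta^*\|^2$.

Let $F=\{i\in I:0<|\beta_i^*|<\tau_i\}$. Consider the polyhedron

$$
X\beta=X\beta^*,\qquad\beta_i=\beta_i^*\ \ (i\notin F),\qquad0\le\operatorname{sign}(\beta_i^*)\beta_i\le\tau_i\ \ (i\in F).
$$

It contains $\beta^*$ and contains no line, and $\Phi$ is affine and bounded above on it. So $\Phi$ is maximized at a vertex $\beta'$.

The columns of $X$ indexed by $\{i\in I:0<|\beta_i'|<\tau_i\}$ are linearly independent, since $\beta'$ is a vertex. Thus there are at most $r$ such indices. Every other index in $S=\operatorname{supp}\beta'$ has $H_i(\beta_i')=d_i(\beta_i')^2+\hat c_i$. It follows that

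$$
\|M\beta^*\|^2\le\Phi(\beta')\le g_b(S)-\hat c(S)+r\theta .\qquad∎
$$

The second tool is random sparsification, in the spirit of Maurey's method [12]. Let $a\in\mathbb R^p$ and $\pi\in[0,1]^p$, with $a_i=0$ whenever $\pi_i=0$. The *$\pi$-sample* of $a$ is the random vector $\xi$ with independent coordinates, where $\xi_i=a_i/\pi_i$ with probability $\pi_i$ and $\xi_i=0$ otherwise. Then

$$
\mathbb E\xi=a,\qquad\mathbb E\xi\xi^\top=aa^\top+\operatorname{diag}(\operatorname{Var}\xi_i),\qquad\mathbb E\,w(\xi)\le\pi^\top z. \tag{6}
$$

The variance of $\xi_i$ is zero if $\pi_i\in\{0,1\}$, and at most $a_i^2/\pi_i$ otherwise. Since $\xi$ takes finitely many values, $\mathbb E\xi\xi^\top$ is a finite sum of rank-one matrices and can be used in (3).

**Theorem 2.** *Let $Q=X^\top X+D$, where $\operatorname{rank}X=r$, $D\succeq0$ is diagonal, and $p\ge2$. For every real $R\ge2$,*

$$
\phi_Q\le h_Q\le C\phi_Q\quad\text{on }[0,1]^p\times\mathbb R^p,\qquad C=4R(r+2)+32\lceil\log_Rp\rceil^2 .
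$$

*Proof.* Put $L=\lceil\log_Rp\rceil$, and let $(b,c,\gamma)$ be admissible. We show that

$$
2b^\top\beta\le\phi_Q(z,\beta)+C(\gamma+c^\top z)\qquad\text{for all }(z,\beta). \tag{7}
$$

Replacing $\beta$ by $C\beta$ and dividing by $C$ then gives $2b^\top\beta\le C\phi_Q(z,\beta)+\gamma+c^\top z$, and Lemma 1 finishes the proof.

To prove (7), we split $b$ into one piece for each scale of costs, and then sample each piece.

**Step 1: one approximation of $b$ for each scale.** Let $\theta_l=\gamma R^l$ for $l=0,\dots,N$, where $N$ is so large that $\theta_N\ge p\max_ic_i$. Apply Lemma 2 with $\theta=\theta_l$ and $I=\{i:c_i\le\theta_l\}$. Take $\hat c_i=0$ if $c_i\le\theta_l/p$, and $\hat c_i=c_i$ otherwise. Then $g_b(S)-\hat c(S)\le\gamma+\theta_l\le2\theta_l$ for $S\subseteq I$. So $u_l=M\beta^*$ satisfies

$$
\|u_l\|^2\le\sigma_l^2:=(r+2)\theta_l,\qquad
|(b-M^\top u_l)_i|\le\begin{cases}\sqrt{c_id_i}&\text{if }\theta_l\ge c_i,\\0&\text{if }\theta_l\ge pc_i.\end{cases} \tag{8}
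$$

**Step 2: orthogonal increments.** Append $N+1$ coordinates, indexed by $0,\dots,N$, and put $\hat u_l=(u_l,\sigma_le_l)$. Let

$$
\hat x_l=\sum_{m\ge l}\alpha_{lm}\hat u_m,\qquad\sum_{m\ge l}\alpha_{lm}=1,
$$

be the point of least norm in the affine hull of $\hat u_l,\dots,\hat u_N$. Put $x_l=\sum_{m\ge l}\alpha_{lm}u_m$.

The appended coordinates keep the coefficients small. Indeed,

$$
\sum_{m\ge l}\alpha_{lm}^2\sigma_m^2\le\|\hat x_l\|^2\le\|\hat u_l\|^2\le2\sigma_l^2,
$$

so the Cauchy–Schwarz inequality gives

$$
\sum_{m\ge l}|\alpha_{lm}|\le\Big(2\sum_{m\ge l}R^{\,l-m}\Big)^{1/2}\le2 .
$$

Together with (8), this yields

$$
|(b-M^\top x_l)_i|\le\begin{cases}2\sqrt{c_id_i}&\text{if }\theta_l\ge c_i,\\0&\text{if }\theta_l\ge pc_i.\end{cases} \tag{9}
$$

For $m\ge l$, the point $\hat x_m$ lies in the affine hull that defines $\hat x_l$, so $\hat x_l^\top\hat x_m=\|\hat x_l\|^2$. Set $\hat x_{-1}=0$ and $x_{-1}=0$. The increments $\hat x_l-\hat x_{l-1}$ are then pairwise orthogonal. Define

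$$
s_l=\|\hat x_l-\hat x_{l-1}\|^2,\qquad b^l=M^\top(x_l-x_{l-1}).
$$

If $s_l=0$, then $b^l=0$, and we omit that index from all sums. We have

$$
\sum_lb^l=b,\qquad\sum_{m\le l}s_m\le2(r+2)\theta_l,\qquad\sum_l\frac{b^l(b^l)^\top}{s_l}\preceq Q. \tag{10}
$$

The first relation is (9) for $l=N$. The second holds because its left side equals $\|\hat x_l\|^2$. The third is Bessel's inequality for the vectors $(M\beta,0)$.

**Step 3: sampling.** For $l\ge1$ and $i\in P$, choose $\pi_i^l$ according to three cases.

- If $\theta_{l-1}<c_i$, put $\pi_i^l=1$. By (10), the $s_l$ in this case sum to at most $2R(r+2)c_i$.
- If $c_i\le\theta_{l-1}<pc_i$, put $\pi_i^l=\min\{1,16Lc_i/s_l\}$. For each $i$ there are at most $L$ such indices $l$, and (9) gives $(b_i^l)^2\le16c_id_i$.
- If $\theta_{l-1}\ge pc_i$, put $\pi_i^l=0$. Here (9) gives $b_i^l=0$.

Summing over the cases,

$$
\sum_{l\ge1}s_l\pi_i^l\le\big(2R(r+2)+16L^2\big)c_i=\tfrac12Cc_i . \tag{11}
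$$

Let $\xi^0=b^0$, and for $l\ge1$ let $\xi^l$ be the $\pi^l$-sample of $b^l$. The variance of $\xi_i^l$ can be nonzero only in the second case with $\pi_i^l<1$. There

$$
\frac{\operatorname{Var}\xi_i^l}{s_l}\le\frac{16c_id_i}{16Lc_i}=\frac{d_i}{L}.
$$

Hence (6) and (10) give

$$
\sum_l\frac{\mathbb E\,\xi^l(\xi^l)^\top}{2s_l}\preceq\frac{Q+D}{2}\preceq Q,
$$

so the left side is a feasible decomposition in (3). Apply (4) with $\omega=2s_lw(\xi^l)$, take expectations, and sum over $l$:

$$
\begin{aligned}
2b^\top\beta&\le\sum_l\mathbb E\frac{((\xi^l)^\top\beta)^2}{2s_lw(\xi^l)}+2\sum_ls_l\,\mathbb E\,w(\xi^l)\\
&\le\phi_Q(z,\beta)+2s_0+2\sum_iz_i\sum_{l\ge1}s_l\pi_i^l .
\end{aligned}
$$

Since $2s_0\le4(r+2)\gamma\le C\gamma$, inequality (11) gives (7). ∎

**Remark 1.** Theorems 1 and 2 are pointwise. Consider minimizing $t+f(z,\beta)$, with $f\ge0$, under arbitrary side constraints on $(z,\beta)$. The bound from $t\ge\phi_Q$ is then within the stated factor of the bound from $t\ge h_Q$. This covers portfolio risk minimization under a model with $r$ factors.

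## 3. Relaxation quality for sparse regression

The rank-one relaxation of (1) is

$$
\nu_{\mathrm{R1}}=\inf_{z\in[0,1]^p,\ \beta\in\mathbb R^p}\ \|y\|^2-2y^\top X\beta+\phi_Q(z,\beta)+c^\top z .
$$

The terms other than $\phi_Q$ can have a negative sum, so Remark 1 does not apply. The same tools still work, and a single scale suffices.

**Theorem 3.** *For every instance of (1), $\ \nu/(r+4)\le\nu_{\mathrm{R1}}\le\nu$.*

*Proof.* Clearly $0\le\nu_{\mathrm{R1}}\le\nu$, so assume $\nu>0$. Put $\theta=\nu/(r+4)$, $\bar y=(y,0)$ and $b=M^\top\bar y$. Let

$$
f(\beta)=\|\bar y-M\beta\|^2=\|y-X\beta\|^2+\beta^\top D\beta .
$$

By the definition of $\nu$, we have $g_b(S)-c(S)\le\|y\|^2-\nu$ for all $S$. Apply Lemma 2 with $I=\{i:c_i\le\theta\}$ and $\hat c=c$, and put $u=\bar y-M\beta^*$. Its second and third claims give

$$
u^\top\bar y-\|u\|^2=b^\top\beta^*-\|M\beta^*\|^2\ge0,\qquad2u^\top\bar y-\|u\|^2=\|y\|^2-\|M\beta^*\|^2\ge4\theta .
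$$

After multiplying $u$ by a number in $(0,1]$, and using the first claim, we may therefore assume

$$
u^\top\bar y=2\theta,\qquad\|u\|^2\le2\theta,\qquad(M^\top u)_i^2\le c_id_i\ \ (i\in I).
$$

Let $\xi$ be the $\pi$-sample of $M^\top u$, where $\pi_i=\min\{1,c_i/\theta\}$. Then $\operatorname{Var}\xi_i\le\theta d_i$ for all $i$. Thus, for every $\beta$,

$$
\mathbb E(2\theta-\xi^\top\beta)^2\le\big(u^\top(\bar y-M\beta)\big)^2+\theta\,\beta^\top D\beta\le3\theta f(\beta). \tag{12}
$$

Comparing quadratic parts shows that $\mathbb E\xi\xi^\top/(3\theta)\preceq Q$. Use these terms in (3), together with any decomposition of the remainder. By (12) and then (4),

$$
\begin{aligned}
\|y\|^2-2b^\top\beta+\phi_Q(z,\beta)
&\ge f(\beta)+\frac1{3\theta}\,\mathbb E\Big[\frac{(\xi^\top\beta)^2}{w(\xi)}-(\xi^\top\beta)^2\Big]\\
&\ge\frac1{3\theta}\,\mathbb E\Big[4\theta^2-4\theta\,\xi^\top\beta+\frac{(\xi^\top\beta)^2}{w(\xi)}\Big]\\
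&\ge\frac{4\theta}3\big(1-\mathbb E\,w(\xi)\big)\ \ge\ \theta\big(1-\mathbb E\,w(\xi)\big).
\end{aligned}
$$

By (6), $\theta\,\mathbb E\,w(\xi)\le c^\top z$. Hence $\nu_{\mathrm{R1}}\ge\theta$. ∎

## 4. Worst-case instances

### 4.1. Dependence on the rank

**Proposition 1.** *Let $2\le r\le p$ and $\kappa=r(p-r+1)/p$. There are a matrix $Q=X^\top X$ of rank $r$ and a point at which $h_Q\ge\kappa\phi_Q$ and $0<\phi_Q<\infty$. For the same $X$, some instance of (1) has $\nu=1$ and $\nu_{\mathrm{R1}}\le1/\kappa$.*

Since $\kappa\to r$ as $p\to\infty$, no factor below $r$ is possible in Theorem 1 or Theorem 3.

*Proof.* Let column $i$ of $X$ be $(1,i,\dots,i^{r-2},\varepsilon i^{r-1})^\top$ with $\varepsilon>0$, and let $y=e_r$.

Suppose $1\le|S|<r$. Choose a monic polynomial $\sum_jf_js^j$ of degree $r-1$ that vanishes on $S$. The vector $(\varepsilon f_0,\dots,\varepsilon f_{r-2},1)$ is orthogonal to $V(S)$ and tends to $y$ as $\varepsilon\to0$. So, for small $\varepsilon$, the projection of $y$ onto $V(S)$ has squared norm at most $|S|/r$. This also holds trivially when $S=\emptyset$ or $|S|\ge r$. Consequently the conic inequality

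$$
(y^\top X\beta)^2\le t\,z(P)/r
$$

is valid for $\mathcal X_Q$, and hence for its closed convex hull. Fix $\beta$ with $X\beta=y$. Then $h_Q(e/p,\beta)\ge r$.

A nonzero $v$ with $vv^\top\preceq Q$ lies in the row space of $X$. Its entries are values of a nonzero polynomial of degree less than $r$, so at least $p-r+1$ of them are nonzero. Therefore $1\le\phi_Q(e/p,\beta)\le p/(p-r+1)$, which proves the first claim.

For the second, take $D=0$ and $c=e/r$. The projection bound gives $\nu=1$. At $z=e/(p-r+1)$, every such $v$ has $w(v)=1$, so $\phi_Q(z,\beta)=1$. Thus $\nu_{\mathrm{R1}}\le c^\top z=1/\kappa$. ∎

### 4.2. Dependence on the dimension

**Theorem 4.** *Let $L\ge2$ be an integer and let $p\ge L+L^{2L}$. There are a diagonal matrix $D\succ0$ and a point $(\bar z,\bar\beta)$ such that, for $Q=ee^\top+D$,*

$$
h_Q(\bar z,\bar\beta)\ge L^3/9\qquad\text{and}\qquad\phi_Q(\bar z,\bar\beta)\le9L .
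$$

*Proof.* Put $R=L^2$. Call the indices $1,\dots,L$ *levels*, and let $G$ consist of the other $m\ge R^L$ indices. Define the data as follows.

| index $i$ | $d_i$ | $\bar z_i$ | $\bar\beta_i=b_i$ | $c_i$ |
|---|---|---|---|---|
| level $l$ | $R^{-l}$ | $R^{-l}$ | $(-1)^l$ | $8R^{l-1}$ |
| $i\in G$ | $L$ | $1/(2m)$ | $0$ | $1/L$ |

**The envelope.** We claim that $(b^\top\beta)^2\le t\,c^\top z$ on $\mathcal X_Q$. Take a point of $\mathcal X_Q$, and let $S=\operatorname{supp}z$. If $S$ contains no level, then $b^\top\beta=0$. Otherwise let $j$ be the largest level in $S$, and write

$$
b^\top\beta=b_j\,e^\top\beta+\sum_{i\in S}(b_i-b_j)\beta_i .
$$

By the Cauchy–Schwarz inequality,

$$
(b^\top\beta)^2\le\beta^\top Q\beta\,\Big(1+4\sum_{l=1}^{j-1}R^l+\frac{|S\cap G|}L\Big)\le t\Big(8R^{j-1}+\frac{|S\cap G|}L\Big)\le t\,c^\top z .
$$

This conic inequality extends to the closed convex hull. We have $b^\top\bar\beta=L$ and $c^\top\bar z=8/L+1/(2L)\le9/L$. Hence $h_Q(\bar z,\bar\beta)\ge L^3/9$.

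**The relaxation.** Since $\bar z(P)\le1$, we have $w(v)=\bar z(\operatorname{supp}v)$ at this point. Put $f_l=e_l-\frac1m\sum_{i\in G}e_i$. We claim that every $v\in\mathbb R^p$ satisfies

$$
\frac{(v^\top\bar\beta)^2}{w(v)}\le2\sum_{l=1}^LR^l(v^\top f_l)^2+\frac2m\sum_{i\in G}v_i^2 . \tag{13}
$$

If $v$ vanishes on all levels, the left side is zero. Otherwise let $j$ be the smallest level with $v_j\ne0$, and let $T=G\cap\operatorname{supp}v$. We have $v_l=v^\top f_l+v(T)/m$ and $|\sum_{l=j}^L(-1)^l|\le1$. Thus

$$
|v^\top\bar\beta|\le\sum_{l=j}^L|v^\top f_l|+\frac1m\sum_{i\in T}|v_i| .
$$

By the Cauchy–Schwarz inequality,

$$
(v^\top\bar\beta)^2\le\Big(\sum_{l=j}^LR^{-l}+\frac{|T|}m\Big)\Big(\sum_{l=1}^LR^l(v^\top f_l)^2+\frac1m\sum_{i\in G}v_i^2\Big).
$$

The first factor is at most $2\bar z_j+2\bar z(T)\le2w(v)$, which proves (13).

Now sum (13) over the terms of any decomposition in (3). Since $e^\top f_l=0$, we have $f_l^\top Qf_l=R^{-l}+L/m$. Also $Q_{ii}=L+1$ for $i\in G$. Therefore

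$$
\phi_Q(\bar z,\bar\beta)\le2\sum_{l=1}^LR^l\Big(R^{-l}+\frac Lm\Big)+2(L+1)\le8L+2\le9L .\qquad∎
$$

**Remark 2.** Rescaling the variables $\beta_i$ preserves the ratio $h_Q/\phi_Q$, and it turns any diagonal $D\succ0$ into $\lambda I$. So Theorem 4 applies to $X^\top X+\lambda I$ with a single observation and any $\lambda>0$.

For $1\le r\le p$, let $\Gamma(r,p)$ be the least constant such that $h_Q\le\Gamma(r,p)\,\phi_Q$ for all $Q=X^\top X+D$ of order $p$ with $\operatorname{rank}X\le r$.

**Corollary 2.** *Fix $\varepsilon\in(0,2)$. As $p\to\infty$,*

$$
\Gamma(r,p)=\begin{cases}\Theta\big((\log p/\log\log p)^2\big)&\text{if }1\le r\le(\log p)^{2-\varepsilon},\\[2pt] \Theta(r)&\text{if }\log^2p\le r\le p.\end{cases}
$$

*For every $r$, it is $\Omega(r+(\log p/\log\log p)^2)$ and $O(r+\log^2p)$.*

*Proof.* For the upper bounds, apply Theorem 2 with $R=(\log p)^{\varepsilon/2}$ in the first range and with $R=2$ in general.

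Proposition 1, applied with rank $\min\{r,\lceil p/2\rceil\}$, gives $\Gamma(r,p)\ge r/4$; for $r=1$ this is trivial. Theorem 4 gives $\Gamma(r,p)\ge L^2/81$ for the largest $L$ with $L+L^{2L}\le p$. This $L$ has order $\log p/\log\log p$. ∎

## 5. Conclusions

The exactness of rank-one convexification for rank-one matrices is the case $r=1$ of a sharp guarantee with factor $r$. A ridge term can raise the rank to $p$, but the factor remains $O(r+\log^2p)$, and the integrality gap for regression with feature costs remains at most $r+4$.

Two gaps remain. Between the two ranges of Corollary 2, our bounds on $\Gamma(r,p)$ differ by a factor $O((\log\log p)^2)$. We also have not determined the best additive constant in Theorem 3.
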